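# Homogeneous Second-Order Descent with Affine Scaling Has Worst-Case Complexity $\Theta(\epsilon^{-9/8})$ on Polynomials When Its Iterates Stay in a Compact Interior Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm SOBASIP (Pei et al. 2026) extends the homogeneous second-order descent method (HSODM) to bound constraints. Its $O(\epsilon^{-3/2})$ iteration bound assumes that the iterates stay in a compact subset of the interior of the box. In this paper, we determine how far that bound can be improved under the same assumption, for polynomials of fixed degree and dimension, both at least four, with a fixed, sufficiently large bound on the coefficients. The worst-case number of iterations is $\Theta(\delta^{-9/4}+\Delta^{-1})$, where $\delta$ is the perturbation parameter and $\Delta$ is the stopping radius. For the prescribed parameters this is $\Theta(\epsilon^{-9/8})$. On the same class, steepest descent reaches gradient norm $\epsilon$ in $O(\epsilon^{-1})$ iterations and cubic regularisation in $O(\epsilon^{-1/2})$. The lower bound uses an explicit $\epsilon$-dependent quartic in four variables and a suitably chosen starting point. It holds with backtracking or exact line search, and also for line-search HSODM. We further show that fast local convergence does not extend to non-isolated minima. Under the Polyak–Łojasiewicz inequality, with $\delta=0$ and backtracking, the objective error is $O(k^{-1/2})$, and the exponent cannot be improved.

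## 1. Introduction

We study the worst-case behaviour of a second-order method for the problem

$$
\underset{x\in\mathbf R^n}{\text{minimize}}\ f(x)\qquad\text{subject to}\quad x\in\mathcal F:=\{x:l\le x\le u\},\tag{1}
$$

where $l<u$ and infinite bounds are allowed.

Without constraints, cubic regularisation finds an $\epsilon$-approximate second-order stationary point in $O(\epsilon^{-3/2})$ iterations when the Hessian is Lipschitz continuous (Nesterov and Polyak 2006). HSODM (Zhang et al. 2025) obtains the same order from one eigenvector per iteration, that of the Hessian bordered by the gradient. The same matrix is used in rational function optimisation in chemistry (Banerjee et al. 1985).

Pei et al. (2026) combined this step with the affine scaling of Coleman and Li (1996) to obtain SOBASIP. Assuming that the iterates remain in a compact subset of $\mathrm{int}(\mathcal F)$, they give a global $O(\epsilon^{-3/2})$ bound and a quadratic local estimate at nondegenerate minimisers.

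The exponent $3/2$ is sharp for general objectives with Lipschitz Hessians. However, the examples of Cartis et al. (2010) are interpolants along unbounded trajectories, and those of Carmon et al. (2020) have a dimension that grows with $1/\epsilon$. Recent bounds for boxes in fixed dimension (arXiv:2612.44190) concern the query complexity of arbitrary deterministic algorithms. Gratton et al. (2024) replace $O(\cdot)$ by $o(\cdot)$ for a fixed objective and ask for further refinements for specific methods. To our knowledge, no earlier result gives the sharp complexity of the homogeneous step on polynomials or separates it from cubic regularisation.

Our contributions are the following. All of them assume that the iterates stay in a fixed compact subset of $\mathrm{int}(\mathcal F)$.

- For polynomials with bounded degree, dimension and coefficients, we improve the bound for SOBASIP from $O(\epsilon^{-3/2})$ to $O(\epsilon^{-9/8})$.
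- We prove a matching lower bound with $\epsilon$-dependent quartics on $[-1,1]^4$ and on $\mathbf R^4$. The gradient norm remains $\Omega(\epsilon^{1/4})$ for $\Omega(\epsilon^{-9/8})$ iterations, even with exact line search. On this class the method therefore has a worse worst case than steepest descent.
- If only gradient norm $\epsilon$ is required, the best constant parameters give $\Theta(\epsilon^{-9/13})$ on this class. Thus no such tuning matches cubic regularisation.
- Under the Polyak–Łojasiewicz inequality, we determine the optimal exponents of the backtracking method on polynomials of arbitrary degree.

The upper bound adapts the approach of Yomdin (1983) to near-critical values. Symmetric cycling orbits, which our lower bound uses, appear in the BFGS counterexamples of Mascarenhas (2004) and Dai (2013). Our local example is related to the observation of Rebjock and Boumal (2024, Section 4.2) that exact trust-region steps can leave the neighbourhood of a non-isolated minimiser.

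Section 2 recalls the algorithm, and Section 3 collects preliminary estimates. Section 4 proves the global bounds. Section 5 treats non-isolated minima, and Section 6 concludes.

### 1.1 Notations

We write $g=\nabla f$ and $H=\nabla^2f$, and a subscript $k$ denotes evaluation at $x_k$. Norms are Euclidean unless indicated. The smallest eigenvalue of $A$ is $\lambda_1(A)$, and $\mathbf e_i$ is the $i$-th coordinate vector. Positive constants $c,C$ may change from line to line. They never depend on $\epsilon$, $\delta$, $\Delta$, $k$ or the scale $h$ of Section 4.2.

## 2. Description of the algorithm

For $x\in\mathrm{int}(\mathcal F)$, select the bound $u^i$ if $g^i(x)<0$ and the bound $l^i$ otherwise. If the selected bound is finite, let $|v^i|$ be its distance from $x^i$ and put $\overline C_{ii}=|g^i|$. If it is infinite, put $|v^i|=1$ and $\overline C_{ii}=0$. The matrix $\overline C$ is diagonal. Define

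$$
D=\mathrm{diag}(|v|^{-1/2}),\quad \overline g=D^{-1}g,\quad \overline B=D^{-1}HD^{-1}+\overline C,\quad
F=\begin{bmatrix}\overline B&\overline g\\ \overline g^T&-\delta\end{bmatrix}.
$$

The constants $\nu\in(0,1/2)$, $\beta,\tau\in(0,1)$ and $\gamma>0$ are arbitrary but fixed. Throughout, $0\le\delta\le1$ and $0<\Delta\le1/10$.

**Algorithm 1 (SOBASIP).** For $k=0,1,\dots$, perform the following steps.

1. Compute a unit eigenvector $[s_k;t_k]$ of $F_k$ for $\lambda_1(F_k)$.
2. If $|t_k|>(1+\Delta^2)^{-1/2}$, that is, $\|s_k/t_k\|<\Delta$, return $x_k+D_k^{-1}s_k/t_k$.
3. If $|t_k|\ge\nu$, set $\overline d_k=s_k/t_k$. Otherwise set $\overline d_k=\pm s_k$, with a sign for which $\overline g_k^T\overline d_k\le0$. Put $d_k=D_k^{-1}\overline d_k$.
4. Let $\alpha_{k,0}=\tau\min\{1,\alpha_k^{\max}\}$, where $\alpha_k^{\max}$ is the largest feasible stepsize. Choose $\alpha_k$ and set $x_{k+1}=x_k+\alpha_kd_k$.

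We consider two stepsize rules.

**(B)** $\alpha_k$ is the first of $\alpha_{k,0},\beta\alpha_{k,0},\beta^2\alpha_{k,0},\dots$ that satisfies

$$
f(x_k+\alpha d_k)-f(x_k)\le-\tfrac\gamma6\alpha^3\|\overline d_k\|^3.\tag{2}
$$

**(E)** $\alpha_k$ minimises $f(x_k+\alpha d_k)$ over $[0,\alpha_{k,0}]$.

Rule (B) is that of Pei et al. (2026), and the sign in Step 3 follows their analysis. When $\mathcal F=\mathbf R^n$ we also allow $\tau=1$, which gives line-search HSODM.

**Definition 1.** A point is an $\epsilon$-approximate second-order stationary point (SOSP) if $\|\overline g\|\le C\epsilon$ and $\lambda_1(\overline B)\ge-C\sqrt\epsilon$.

The parameters prescribed for finding such a point are $\delta=\sqrt\epsilon$ and $\Delta=\Theta(\sqrt\epsilon)$.

## 3. Preliminary Results

We use two assumptions, the first of which is taken from Pei et al. (2026).

**(A1)** All iterates, including the returned point, lie in a compact set $X\subset\mathrm{int}(\mathcal F)$.

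**(A2)** $f$ is a polynomial of degree at most $q$ whose coefficients have absolute value at most $M$.

Constants may depend on $n,q,M,X,\mathcal F$ and $\nu,\beta,\tau,\gamma$.

Put $\theta_k=-\lambda_1(F_k)$ and $\sigma_k=\theta_k-\delta$. Then $0\le\sigma_k\le\theta_k\le C$, and the eigenvector equation reads

$$
(\overline B_k+\theta_kI)s_k=-t_k\overline g_k,\qquad \overline g_k^Ts_k=-\sigma_kt_k.\tag{3}
$$

If $\theta_k=0$, then $\overline g_k=0$ and $\overline B_k\succeq0$, and we regard the run as finished.

**Lemma 1.** *Under (A1)–(A2),*

$$
\|g_k\|^2\le C\sigma_k,\qquad g_kg_k^T\preceq\sigma\big(H_k+C(\delta+\sqrt\sigma)I\big)\quad\text{for all }\sigma\ge\sigma_k.\tag{4}
$$

*A returned point satisfies $\|\overline g\|\le C\Delta(\delta+\Delta)$ and $\lambda_1(\overline B)\ge-C(\delta+\Delta)$.*

*Proof.* Since $F_k+\theta_kI\succeq0$, we have $\overline B_k+\theta_kI\succeq0$ and $\overline g_k\overline g_k^T\preceq\sigma_k(\overline B_k+\theta_kI)$. Both $D_k$ and $D_k^{-1}$ are bounded by (A1), which gives the first inequality in (4). Hence $\|\overline C_k\|+\theta_k\le C(\delta+\sqrt{\sigma_k})$, and multiplication by $D_k$ on both sides gives the second.

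At termination, put $\overline d_k=s_k/t_k$ and $d_k=D_k^{-1}\overline d_k$. By (3), $\|\overline g_k\|\le C\Delta$ and $\sigma_k\le C\Delta^2$. Moreover,

$$
g_k+H_kd_k=-D_k(\overline C_k+\theta_kI)\overline d_k,\qquad H_k\succeq-D_k(\overline C_k+\theta_kI)D_k.
$$

Taylor's theorem gives $\|g\|\le C\Delta(\delta+\Delta)$ and $H\succeq-C(\delta+\Delta)I$ at $x_k+d_k$. The scaled bounds follow because $\overline C\succeq0$. ∎

The next lemma divides the line search iterations into two types.

**Lemma 2 (Decrease).** *Under (A1)–(A2), with either rule, every line search iteration satisfies at least one of*

$$
f(x_k)-f(x_{k+1})\ge c\,\theta_k^3,\tag{5}
$$

$$
f(x_k)-f(x_{k+1})\ge c\,(\sigma_k+\delta\Delta^2).\tag{6}
$$

*Inequality (5) holds whenever $|t_k|<\nu$ or $\delta=0$.*

*Proof.* Rule (E) decreases $f$ at least as much as rule (B), so we consider (B) and omit $k$. Since $\|\overline d\|\le1/\nu$, (A1) bounds the first trial stepsize below by a positive constant. Write $\ell=\alpha\|\overline d\|$. As $\overline C\succeq0$, there is a constant $L$ such that, for $0\le\alpha\le1$,

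$$
f(x+\alpha d)-f(x)\le\alpha\overline g^T\overline d+\tfrac12\alpha^2\overline d^T\overline B\,\overline d+L\ell^3.
$$

If $|t|\ge\nu$, then (3) gives $\overline g^T\overline d=-\sigma$ and $\overline d^T\overline B\,\overline d=\sigma-\theta\|\overline d\|^2$. If $|t|<\nu$, then $t^2\le\|s\|^2/3$, so $s^T\overline Bs=\sigma t^2-\theta\|s\|^2\le-\frac23\theta\|s\|^2$.

Consequently, every trial step with $\ell\le\theta/(6L+\gamma)$ satisfies (2) and decreases $f$ by at least $\theta\ell^2/6$. When $|t|\ge\nu$, the decrease is at least $\theta\ell^2/6+\alpha\sigma/2$.

If the first trial has $\ell>\theta/(6L+\gamma)$, the accepted step has $\ell\ge\beta\theta/(6L+\gamma)$, and (2) gives (5). Otherwise the first trial is accepted. For $|t|<\nu$ it has $\ell\ge c$, which gives (5) because $\theta\le C$. For $|t|\ge\nu$ it has $\ell\ge c\Delta$, which gives (6). Finally, if $\delta=0$, then $\sigma=\theta$ and (6) implies (5). ∎

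We also need the Yomdin–Gromov lemma (Gromov 1987; see Burguet 2008 for a complete proof) in the following form. *A semialgebraic set $Y$ of dimension at most one in a fixed cube is the union of the images of at most $C$ twice continuously differentiable maps $\varphi:(0,1)\to Y$ with $\|\varphi'\|,\|\varphi''\|\le1$. Here $C$ depends only on the cube and on the number and degrees of the polynomials defining $Y$.*

## 4. Global convergence

### 4.1 Analysis for the upper bound

An iteration can be slow only if $\sigma_k$ is small. We show that this confines $f(x_k)$ to a few short intervals.

**Lemma 3.** *Under (A1)–(A2), for every $\sigma>0$ the values $f(x_k)$ with $\sigma_k\le\sigma$ lie in at most $C$ intervals of length $C(\sigma^{3/4}+\sqrt{\sigma\delta})$.*

*Proof.* We may assume $\sigma\le1$, since $f(X)$ is bounded. Fix a closed cube containing $X$. Let $\Sigma$ be the set of points of this cube at which

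$$
\|g\|^2\le C\sigma,\qquad gg^T\preceq\sigma\big(H+C(\delta+\sqrt\sigma)I\big).
$$

By Lemma 1, it suffices to cover $f(\Sigma)$.

From each nonempty level set of $f$ in the compact set $\Sigma$, take the lexicographically smallest point. Let $Y$ be the set of these points. By the Tarski–Seidenberg theorem, $Y$ is semialgebraic, with a description whose size is bounded in terms of $n$ and $q$. We have $f(Y)=f(\Sigma)$, and $\dim Y\le1$ because $f$ is injective on $Y$.

Let $\varphi$ be one of the maps given by the Yomdin–Gromov lemma, and put $\phi=f\circ\varphi$. Then $|\phi'|\le C\sqrt\sigma$ and $\varphi'^TH\varphi'=\phi''-g^T\varphi''$. Hence

$$
(\phi')^2\le\sigma\phi''+C(\sigma^{3/2}+\sigma\delta).
$$

Integration gives $\int_0^1(\phi')^2\le C(\sigma^{3/2}+\sigma\delta)$. By the Cauchy–Schwarz inequality, the range of $\phi$ has the required length. ∎

**Lemma 4.** *Under (A1)–(A2), with $\delta>0$ and either rule, Algorithm 1 stops within $C(\delta^{-9/4}+\Delta^{-1})$ iterations.*

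*Proof.* An interval of length $I$ contains at most $1+I/\eta$ values $f(x_k)$ that are followed by a decrease of at least $\eta$.

Group the iterations satisfying (5) by $\theta_k\in[\sigma/2,\sigma]$, where $\sigma=2^j\delta\le C$ and $j\ge1$. By Lemma 3, a group has at most $C\sigma^{3/4}/\sigma^3$ members. The sum over $j$ is $O(\delta^{-9/4})$.

Group the remaining iterations by $\sigma_k+\delta\Delta^2\in[\sigma/2,\sigma]$, where $\sigma=2^j\delta\Delta^2\le C$. By (6) and Lemma 3, a group has at most $C(\sigma^{-1/4}+\sqrt{\delta/\sigma})$ members. The sum is at most

$$
C(\delta^{-1/4}\Delta^{-1/2}+\Delta^{-1})\le C(\delta^{-1/2}+\Delta^{-1}).\qquad∎
$$

### 4.2 Analysis for the lower bound

In this subsection, $\mathcal F$ is $[-1,1]^4$ or $\mathbf R^4$, and $X=[-3/4,3/4]^4$. Write $x=(w,y,z)$ with $w\in\mathbf C\cong\mathbf R^2$, and put $w\cdot w'=\mathrm{Re}(\bar ww')$.

Let $E=\frac{\sqrt3}2\gamma+1-\beta$ for rule (B), and let $E=\frac{21}8$ for rule (E). Define

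$$
\mu_*=\tfrac92+4E,\qquad N_*=\sqrt{\frac3{8\mu_*}},\qquad b=\frac1{4N_*},\qquad a=\sqrt{\frac{EN_*}{\mu_*}}.
$$

Call $h>0$ *admissible* if $\sqrt3h=\tau\beta^j$ for an integer $j\ge0$. For small admissible $h$, the objective is

$$
\begin{aligned}
f(x)&=\tfrac13\mathrm{Re}\,w^3+|w|^4+\tfrac34h|w|^2+\tfrac12r(x)^2-2ah^{3/4}y,\\
r(x)&=z+2y^2+2z^2+\tfrac b2\sqrt h\,|w|^2.
\end{aligned}\tag{7}
$$

This is a perturbed monkey saddle in $w$, weakly coupled to a tilted circular valley in $(y,z)$. The eigenvector will send $w$ repeatedly around a triangle of side about $\sqrt3h$. The coupling holds $(y,z)$ at a distance of order $\sqrt h$ from the valley floor, so the gradient stays large. Each iteration advances along the valley by only $O(h^{9/4})$.

Let $\omega=e^{2\pi i/3}$. A *vertex* is a number $V$ with $V^3=\bar\omega$, so its argument is $-40^\circ$, $80^\circ$ or $200^\circ$. The *state* $(Z,N,y)$ at $V$ denotes the point with

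$$
w=hW,\qquad W=VZ,\qquad r=\sqrt h\,N,
$$

where $z$ is the root near zero of the last equation. For $Z=Re^{i\psi}$ near $1$ and $N$ near $N_*$, put

$$
\vartheta=2R-\tfrac32-bN,\quad S=\vartheta-N^2-\frac{a^2}N,\quad T=\sqrt3\cos\Big(\frac\pi6+\frac{3\psi}2\Big),\quad \mu=\frac{R(\frac32-R)T}S.
$$

At $(Z,N)=(1,N_*)$ their values are $\frac14$, $\frac3{4\mu_*}$, $\frac32$ and $\mu_*$, respectively.

For rule (B), set $\Lambda=1$. For rule (E), let $\Lambda$ be the positive root of

$$
3T\Lambda^2-3\vartheta\Lambda-\vartheta\mu=0.\tag{8}
$$

In both cases $\Lambda(1,N_*)=1$. Finally, define

$$
\Psi(Z,N)=\bar\omega Z+(1-\bar\omega)\Lambda e^{-i\psi/2},\qquad \Gamma(Z,N)=\tfrac32b\Lambda^2-\Lambda\mu N.
$$

**Lemma 5 (One iteration).** *Let $h$ be admissible, $y\le0$ and $\rho=|y|+\delta/h+h^{1/4}$. If $(Z,N)$ is sufficiently close to $(1,N_*)$ and $\rho$ is sufficiently small, then $\|\overline g\|\ge c\sqrt h$ and the algorithm does not stop. The next iterate has a state $(Z_+,N_+,y_+)$ at $\omega V$ that depends continuously on $(Z,N,y)$, and*

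$$
Z_+=\Psi(Z,N)+O(\rho),\quad N_+=N+h^2\big(\Gamma(Z,N)+O(\rho)\big),\quad 0<y_+-y\le Ch^{9/4}.\tag{9}
$$

*Proof.* Put $\Phi(W)=\frac13\mathrm{Re}\,W^3+\frac34|W|^2$ and $P=(\omega-1)Ve^{-i\psi/2}$. The Hessian form of $\Phi$ is $p\mapsto2\mathrm{Re}(Wp^2)+\frac32|p|^2$, with eigenvalues $\frac32\pm2R$. Since $(\omega-1)^2=-3\omega$, we have $|P|=\sqrt3$ and $WP^2=-3R$. Thus $P$ is an eigenvector for $\frac32-2R$. Direct substitution also gives

$$
\tfrac13\mathrm{Re}\,P^3=T,\qquad \nabla\Phi(W)\cdot P=(R^2-\tfrac32R)T=-\mu S.\tag{10}
$$

*Step 1: the scaling.* We have $z=O(\rho^2)$ and

$$
g_w=h^2\big(\nabla\Phi(W)+bNW+O(h)\big),\quad g_y=4yr-2ah^{3/4}<0,\quad g_z=(1+4z)r\ge c\sqrt h.
$$

At $(1,N_*)$, the leading term of $g_w/h^2$ is $V(\frac54+\frac{\sqrt3}2i)$. The second factor has argument strictly between $30^\circ$ and $40^\circ$, so this vector lies on neither coordinate axis. All gradient signs are therefore constant on the states considered at a given vertex, and $F$ is continuous there.

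For the two coordinates of $w$ we have $|v^i|=1+O(h)$ and $\overline C_{ii}=O(h^2)$. For $y$ and $z$ we have $|v^i|=1+O(\rho)$, with $\overline C_{33}=O(\rho\sqrt h)$ and $\overline C_{44}=O(\sqrt h)$. In particular, $\|\overline g\|\ge c\sqrt h$.

*Step 2: the eigenvector.* Let $p=D^{-1}s$, and let $\vartheta'$ be near $1/4$. The quadratic form of $F+h\vartheta'I$ at $[s;t]$ is

$$
p^THp+\sum_i\frac{\overline C_{ii}+h\vartheta'}{|v^i|}p_i^2+2t\,g^Tp+(h\vartheta'-\delta)t^2.\tag{11}
$$

Make the invertible change of variables $p_y=\frac12h^{1/4}\xi_1$, $\nabla r^Tp=\sqrt h\,\xi_2$, and put $\zeta=(\xi_1,\xi_2,t)$. Then

$$
\begin{aligned}
h^{-1/4}p_z&=\big(h^{1/4}\xi_2-2y\xi_1-bh^{5/4}W\cdot p_w\big)/(1+4z),\\
h^{-1}p^THp&=p_w^T\big(\nabla^2\Phi+bNI+O(h)\big)p_w+N\xi_1^2+\xi_2^2+4Nh^{-1/2}p_z^2,\\
h^{-1}g^Tp&=-a\xi_1+N\xi_2+\big(h\nabla\Phi+O(h^2)\big)\cdot p_w.
\end{aligned}\tag{12}
$$

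After division by $h$, the form (11) has the following blocks in the variables $(p_w,\zeta)$:

$$
\begin{gathered}
Q_{11}=\nabla^2\Phi+(bN+\vartheta')I+O(h),\qquad Q_{21}=h\,\mathbf e_3\nabla\Phi^T+O(h^{5/4}),\\
Q_{22}=G(\vartheta')+O(\rho),\qquad G(\vartheta')=\begin{bmatrix}N&0&-a\\0&1&N\\-a&N&\vartheta'\end{bmatrix}.
\end{gathered}
$$

The number $\vartheta'-N^2-a^2/N$ is close to $3/(4\mu_*)$, so $Q_{22}$ is uniformly positive definite. Its Schur complement is $\nabla^2\Phi+(bN+\vartheta')I+O(h)$, with eigenvalues $\vartheta'-\vartheta+O(h)$ and $\vartheta'-\vartheta+4R+O(h)$.

By continuity, the first eigenvalue vanishes at some $\vartheta'=\vartheta+O(h)$. There the form (11) is positive semidefinite with a one-dimensional kernel. Hence $\lambda_1(F)=-h\vartheta'$ is simple, and its eigenvector satisfies $\zeta=-Q_{22}^{-1}Q_{21}p_w$.

Now use (10) and the identity $G(\vartheta)(a/N,-N,1)^T=S\mathbf e_3$. After normalisation and a choice of sign, we obtain

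$$
\sqrt3\,p_w=P+O(h),\qquad \sqrt3\,\zeta=h\big(\mu\,(a/N,-N,1)+O(\rho)\big).\tag{13}
$$

Thus $0<t=O(h)$, and $\overline g^Ts<0$ by (3). The algorithm does not stop, and its direction is $d=p$.

*Step 3: the stepsize.* The argument of $P$ is close to $110^\circ$, $230^\circ$ or $350^\circ$, and $p_y,p_z=O(h^{5/4})$. Since $\cos10^\circ<0.99$, we may assume $\|p\|_\infty\le0.99$ and $\|x\|_\infty\le0.01$. The first trial stepsize is then $\tau$.

Write $\alpha=\sqrt3h\lambda$. Expanding the quartic (7) and using (10), (12) and (13), we find

$$
\frac{f(x+\alpha p)-f(x)}{h^3}=-\big(\vartheta\mu+O(\rho)\big)\lambda-\big(\tfrac32\vartheta+O(h)\big)\lambda^2+\big(T+O(h)\big)\lambda^3+A\lambda^4.\tag{14}
$$

Here $0\le A=O(h)$, and no coefficient depends on $\lambda$.

By Descartes' rule of signs, the derivative of (14) has exactly one positive zero, and it is simple. Under rule (E), the chosen $\lambda$ is this zero. It is continuous in the state and equals $\Lambda+O(\rho)$.

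Under rule (B), test (2) adds $(\frac{\sqrt3}2\gamma+O(h))\lambda^3$ to (14) and asks for a nonpositive result. The resulting polynomial also has exactly one positive zero. After division by $\lambda$, its coefficients are close to those of

$$
\chi(\lambda)=-\big(\tfrac98+E\big)-\tfrac38\lambda+\big(\tfrac32+\tfrac{\sqrt3}2\gamma\big)\lambda^2.
$$

We have $\chi(1)=\beta-1<0$ and $\chi'\ge2$ on $[1,\infty)$, so $\chi(1/\beta)>0$. The test therefore accepts $\lambda=1$ and rejects every $\lambda\ge1/\beta$. Because $h$ is admissible, backtracking selects $\lambda=1$.

*Step 4: the update.* By (13), $W_+=W+\lambda P+O(h)$, and division by $\omega V$ gives the formula for $Z_+$. Also,

$$
y_+-y=\tfrac12\lambda h^{9/4}\big(\mu a/N+O(\rho)\big).
$$

Since $r$ is quadratic,

$$
r_+-r=\alpha\sqrt h\,\xi_2+\alpha^2\big(\tfrac b2\sqrt h|p_w|^2+2p_y^2+2p_z^2\big)=h^{5/2}\big(-\lambda\mu N+\tfrac32b\lambda^2+O(\rho)\big).
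$$

The coordinate $z_+$ remains near zero, so (9) follows. ∎

Next, we examine the limiting maps.

**Lemma 6.** *For either rule, the following statements hold.*

1. *Both eigenvalues of the real Jacobian $J=\partial_Z\Psi(1,N_*)$ have modulus greater than one.*
2. *Near $N_*$ there is a smooth real function $R_*$ with $R_*(N_*)=1$ and $\Psi(R_*(N),N)=R_*(N)$.*
3. *The function $\Gamma_*(N)=\Gamma(R_*(N),N)$ satisfies $\Gamma_*(N_*)=0$ and $\Gamma_*'(N_*)<0$.*

*Proof.* A real number $Z=R$ is fixed by $\Psi$ exactly when $\Lambda=R$. In that case $\Gamma=R^2(\frac32b-\mu N/R)$, which vanishes at $(1,N_*)$. For the last statement, it therefore suffices to show that $\mu N/R$ has a positive derivative along the fixed points. All derivatives below are taken at $(1,N_*)$.

*Case 1: rule (B).* Here $R_*\equiv1$, and $J$ equals

$$
J_0=\begin{bmatrix}-1/2&3\sqrt3/4\\-\sqrt3/2&-5/4\end{bmatrix}.
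$$

Its trace is $-7/4$ and its determinant is $7/4$, so both eigenvalues have modulus $\sqrt7/2$. Since $a^2/N_*=E/\mu_*<1/4$,

$$
\frac{d\log(\mu N)}{d\log N}=\frac{\frac12+N_*^2-2a^2/N_*}S>0.
$$

*Case 2: rule (E).* Here $\mu_*=15$, $S=1/20$, $N_*^2=1/40$ and $a^2/N_*=7/40$. Therefore

$$
\begin{gathered}
d\vartheta=2\,dR-\tfrac14d\log N,\qquad dS=2\,dR-\tfrac18d\log N,\qquad dT=-\tfrac{3\sqrt3}4d\psi,\\
d\log\mu=-41\,dR-\tfrac{\sqrt3}2d\psi+\tfrac52d\log N.
\end{gathered}
$$

Differentiating (8) gives $\frac{33}4d\Lambda=-3\,dT+18\,d\vartheta+\frac{15}4d\log\mu$, that is,

$$
d\Lambda=-\tfrac{157}{11}dR+\tfrac{\sqrt3}{22}d\psi+\tfrac{13}{22}d\log N.
$$

It follows that

$$
J=J_0+\begin{bmatrix}3/2\\\sqrt3/2\end{bmatrix}\begin{bmatrix}-\frac{157}{11}&\frac{\sqrt3}{22}\end{bmatrix}=\frac1{11}\begin{bmatrix}-241&9\sqrt3\\-84\sqrt3&-13\end{bmatrix}.
$$

Its eigenvalues solve $11\lambda^2+254\lambda+491=0$. Neither lies in the closed unit disc, because $491>254+11$.

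The implicit function theorem solves $\Lambda=R$ at $\psi=0$, with $dR=\frac{13}{336}d\log N$. Along this solution,

$$
d\log(\mu N/R)=-42\,dR+\tfrac72d\log N=\tfrac{15}8d\log N.\qquad∎
$$

The triangle is repelling, so the starting point has to be selected. We do this by a standard shadowing argument.

**Lemma 7 (A slow run).** *For either rule there is $c>0$ with the following property. For every sufficiently small admissible $h$ and every $\delta\le ch$, some starting point for (7) gives a run that satisfies (A1) and has at least $ch^{-9/4}$ initial iterations with $\|\overline g_k\|\ge c\sqrt h$.*

*Proof.* Put $U=Z-R_*(N)$ and $U_+=Z_+-R_*(N_+)$. Lemmas 5 and 6 give

$$
\begin{gathered}
U_+=JU+\mathcal E,\qquad \mathcal E=O\big(|U|^2+|N-N_*||U|+\rho\big),\\
N_+=N+h^2\big(\Gamma_*(N)+O(|U|+\rho)\big),
\end{gathered}
$$

where $\mathcal E$ is continuous in the state at each vertex. Choose a norm $\|\cdot\|_*$ on $\mathbf R^2$ in which $J^{-1}$ has operator norm $\kappa<1$. Consider the region

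$$
|N-N_*|\le\eta_1,\qquad \|U\|_*\le\eta_2,\qquad -\eta_3\le y\le0,
$$

with $\delta/h\le\eta_3$ and $h^{1/4}\le\eta_3$. Choose first $\eta_1$, then $\eta_2$, and then $\eta_3$ sufficiently small. Throughout the region we can then ensure that:

- Lemma 5 applies and $\|\mathcal E\|_*\le(\kappa^{-1}-1)\eta_2$;
- $|N_+-N|\le\eta_1/2$;
- $N_+-N$ has the sign of $N_*-N$ whenever $|N-N_*|\ge\eta_1/2$.

The last two properties imply $|N_+-N_*|\le\eta_1$.

Let $K=\lfloor\eta_3/(Ch^{9/4})\rfloor$, with $C$ from (9), and take any sequence $U_0,\dots,U_K$ with $\|U_k\|_*\le\eta_2$. Set $N_0=N_*$ and $y_0=-\eta_3$. For $k<K$, define $N_{k+1}$, $y_{k+1}$ and $\mathcal E_k$ by one iteration from the state $(R_*(N_k)+U_k,N_k,y_k)$ at $\omega^kV$. All these states lie in the region. Hence

$$
\widetilde U_k=J^{-1}(U_{k+1}-\mathcal E_k)\quad(k<K),\qquad \widetilde U_K=0
$$

defines a continuous map of a product of closed balls into itself. By Brouwer's theorem it has a fixed point. At that point $U_{k+1}=JU_k+\mathcal E_k$, so the states form a run of the algorithm. Lemma 5 gives the gradient bound.

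It remains to verify (A1) for the whole run. As $h\to0$, we have $f(x_0)\to0$, and the coefficients of $f$ tend to those of

$$
f^0=\tfrac13\mathrm{Re}\,w^3+|w|^4+\tfrac12(z+2y^2+2z^2)^2.
$$

The quartic part of $f^0$ is positive definite. The sets $\{f\le f(x_0)\}$ are therefore uniformly bounded, and their limit points lie in $\{f^0\le0\}$.

Since $|w|^4-|w|^3/3\ge-1/768$, that set satisfies $|w|\le1/3$ and $y^2+(z+\frac14)^2<0.09$. For small $h$, monotonicity thus keeps all line search iterates in $[-3/5,3/5]^4$. The final step has length at most $\sqrt2\Delta<3/20$, so the returned point also lies in $X$. ∎

A quadratic accounts for the second term of Lemma 4.

**Lemma 8.** *Let $0<\kappa\le\delta$, $f=\frac\kappa2\|x\|^2$ and $x_0=\mathbf e_1/2$. With either rule, (A1) holds, and every generated point $x_k$ with $k\le\delta/(8\kappa)$ has $\|\overline g_k\|\ge\kappa/4$. If $\kappa\ge16\delta\Delta$, the stopping test fails at these points.*

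*Proof.* Monotonicity and the bound on the final step give (A1). Suppose that $x$ is on the first axis with $x^1\in[1/4,1/2]$. Then $\overline g^1\in[\kappa/4,\kappa]$, $\overline B_{11}\in[\kappa,2\kappa]$ and $\theta\in[\delta,\delta+\kappa]$.

By (3), $s/t=-\overline g/(\overline B_{11}+\theta)$, whose norm lies in $[\kappa/(16\delta),\kappa/\delta]$. In particular $|t|>\nu$. The step stays on the axis and decreases $x^1$ by at most $2\kappa/\delta$. The claims follow by induction. ∎

### 4.3 The global complexity

We now combine the preceding lemmas.

**Theorem 1.** *Let $n,q\ge4$, let $\mathcal F$ be $[-1,1]^n$ or $\mathbf R^n$, and let $X=[-3/4,3/4]^n$. Fix $M$ sufficiently large in terms of $\gamma$. For either stepsize rule, the following statements hold for the worst case over runs satisfying (A1)–(A2).*

1. *Uniformly in $0<\delta\le1$ and $0<\Delta\le1/10$, the number of iterations is*
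$$\Theta\big(\delta^{-9/4}+\Delta^{-1}\big).$$
2. *With $\delta=\sqrt\epsilon$ and $\Delta=\Theta(\sqrt\epsilon)$, finding an $\epsilon$-approximate SOSP takes $\Theta(\epsilon^{-9/8})$ iterations. For every choice $0\le\delta=O(\sqrt\epsilon)$, some run has $\|\overline g_k\|=\Omega(\epsilon^{1/4})$ during its first $\Omega(\epsilon^{-9/8})$ iterations.*
3. *For every constant choice of $\delta$ and $\Delta$, possibly depending on $\epsilon$, reaching $\|\overline g\|\le\epsilon$ requires $\Omega(\epsilon^{-9/13})$ iterations. This order is attained by $\delta=\epsilon^{4/13}$ and $\Delta=c\,\epsilon^{9/13}$.*

*The upper bounds hold for every $n,q,M,\mathcal F$ and $X$.*

*Proof.* For $n>4$, add $\sum_{i>4}(x^i)^2$ to the examples and start these coordinates at zero. They contribute a decoupled positive definite block to $F$ and never move.

The upper bounds follow from Lemmas 1 and 4.

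For the lower bound in statement 1, apply Lemma 7 with an admissible $h=\Theta(\delta)$, and Lemma 8 with $\kappa=16\delta\Delta$. If $\delta$ or $\Delta$ is too large for the corresponding lemma, that term is bounded by a constant. For statement 2, apply Lemma 7 with $h=\Theta(\sqrt\epsilon)$.

For statement 3, suppose first that $\delta\le\epsilon^{4/13}$. Lemma 7 with $h=\Theta(\epsilon^{4/13})$ gives the claim. Otherwise, Lemma 8 with $\kappa=8\epsilon$ shows that no generated point with $k\le\epsilon^{-9/13}/64$ has $\|\overline g_k\|\le\epsilon$. ∎

**Remark 1 (Comparison).** Apply the parametrisation in Lemma 3 to $\{\|g\|\le\eta\}$. It covers the corresponding values by $C$ intervals of length $\eta$, which is the estimate of Yomdin (1983).

Steepest descent with a sufficiently small constant stepsize satisfies $f(x_k)-f(x_{k+1})\ge c\|g_k\|^2$. The grouping in Lemma 4 then gives $O(\epsilon^{-1})$ iterations to reach $\|g\|\le\epsilon$ under (A1)–(A2).

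Cubic regularisation with a sufficiently large constant parameter satisfies (Nesterov and Polyak 2006)

$$
f(x_{k-1})-f(x_k)\ge c\max\{\|g_k\|^{3/2},-\lambda_1(H_k)^3\}.
$$

The same grouping gives $O(\epsilon^{-1/2})$ iterations to reach an SOSP. Both methods are monotone, so they satisfy (A1) on the example of Lemma 7.

**Remark 2 (Smooth objectives).** Suppose that $f\in C^p(\mathbf R^n)$ with $p\ge3$, in place of (A2). Lemmas 1 and 2 are unchanged. On cubes of side $\sigma^{1/(p-2)}$, Taylor polynomials approximate $f$, $g$ and $H$ within $C\sigma$. At iterates with $\sigma_k\le\sigma$, they satisfy the inequalities defining $\Sigma$ with $2\sigma$ in place of $\sigma$ and a larger $C$.

Lemma 3 thus holds with $C\sigma^{-n/(p-2)}$ intervals for $\sigma\le1$. Since Lemma 4 only uses $\sigma\ge\delta\Delta^2$, the prescribed parameters give $O(\epsilon^{-9/8-3n/(2p-4)})$ iterations. For $f\in C^\infty$, every exponent above $9/8$ is therefore valid under (A1).

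## 5. The local convergence

The local analysis of Pei et al. (2026) sets $\delta=0$ and assumes $\overline B(x_*)\succ0$. A natural replacement, which allows non-isolated minimisers, is the Polyak–Łojasiewicz inequality.

**(A3)** There are constants $f_*$ and $C_P$ such that $0\le f(x)-f_*\le C_P\|g(x)\|^2$ on $X$.

Near a minimiser around which this inequality holds, steepest descent converges linearly and cubic regularisation converges quadratically (Yue et al. 2019; Rebjock and Boumal 2024). The homogeneous step retains neither rate. In this section, constants may also depend on $C_P$ and, in the examples, on the objective and the starting point.

**Theorem 2.** *Consider rule (B).*

1. *Suppose that (A1)–(A3) hold. If $\delta=0$, then $f(x_k)-f_*=O(k^{-1/2})$ after $k$ line search iterations. If $\delta>0$, the algorithm stops within $O(\delta^{-2}+\log(1/\Delta))$ iterations.*
2. *Let $m\ge1$ be an integer, let $\mathcal F$ be $\mathbf R^2\times[-1,1]$ or $\mathbf R^3$, and let*
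$$f(w,z)=\tfrac12\big(z+(1-|w|^2)^m\big)^2.$$
*Then $\|g\|^2\ge2f$ everywhere. Fix a start with $z_0=0$ and $1-|w_0|^2>0$ sufficiently small. If $\delta=0$, the run satisfies (A1), never stops, and has*
$$f(x_k)=\Theta\big(k^{-2m/(4m-3)}\big).$$
*If $\delta>0$ is small, it performs $\Omega(\delta^{-2+1/(2m-1)})$ line search iterations in the disc $\{|w|\le1,\ z=0\}$.*
3. *For $m=1$ and $\delta=0$, the rate $\Theta(k^{-2})$ holds on an open set of starting points.*

*Proof.* For statement 1, (A3) and (4) give $f(x_k)-f_*\le C\sigma_k$. If $\delta=0$, then (5) gives

$$
f(x_k)-f(x_{k+1})\ge c\,(f(x_k)-f_*)^3.
$$

While the error is nonzero, its inverse square therefore increases by at least a constant per iteration.

If $\delta>0$, the values with $\sigma_k\le\sigma$ lie in one interval of length $C\sigma$. The two kinds of groups in Lemma 4 now have $O(\sigma^{-2})$ and $O(1)$ members, respectively. Summation gives the bound.

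For statement 2, put $e=1-|w|^2$ and $r=z+e^m$. Then $g_z=r$, so $\|g\|^2\ge2f$. Suppose that $z=0$, $0<e<1$ and $e^{2m-1}\ge\delta$, and put $\theta=2mre^{m-1}$. With $p=D^{-1}s$, the quadratic form of $F+\theta I$ is

$$
(\nabla r^Tp+tr)^2+4m(m-1)re^{m-2}(w\cdot p_w)^2+(\theta+\overline C_{33})s_3^2+(\theta-\delta-r^2)t^2.\tag{15}
$$

The last coefficient is positive. Hence (15) is nonnegative, and it vanishes exactly when $t=0$, $s_3=0$ and $w\cdot p_w=0$. It follows that $\lambda_1(F)=-\theta$ and that the direction is a unit vector in the $w$-plane orthogonal to $w$. For either sign, the update is $z_+=0$ and $e_+=e-\alpha^2$.

By convexity of $e\mapsto e^{2m}/2$, the decrease is at most $\theta\alpha^2/2$. Test (2) therefore forces $\alpha\le3\theta/\gamma$, while (5) forces $\alpha\ge c\theta$. Consequently,

$$
c\,e_k^{4m-2}\le e_k-e_{k+1}\le C\,e_k^{4m-2}.
$$

For small $e_0$, this gives $e_k/2\le e_{k+1}<e_k$. It also shows that $e_k^{-(4m-3)}$ increases by $\Theta(1)$ per iteration. Thus $e_k=\Theta(k^{-1/(4m-3)})$ up to the first index with $e_k^{2m-1}<\delta$, which proves both claims.

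For statement 3, the second term of (15) is absent and $\theta=2r$. The same argument applies whenever $w_0\ne0$, $|z_0|<1/2$ and $r(x_0)>0$ is sufficiently small. The coordinate $z$ stays fixed, and $r_k-r_{k+1}=\alpha_k^2=\Theta(r_k^2)$. Hence $r_k=\Theta(1/k)$. ∎

The counting argument in statement 1 applies to any initial part of a run that stays in $X$. Letting $m\to\infty$ shows that, over polynomials of arbitrary degree, neither the exponent $1/2$ of the rate nor the exponent $2$ of this count can be improved.

## 6. Conclusion

For polynomials of fixed degree and dimension with bounded coefficients, and with iterates in a compact interior set, the complexity exponent of SOBASIP can be lowered from $3/2$ to $9/8$. Quartics in four variables show that it cannot be lowered further. The obstruction comes from the homogeneous direction, since it persists with exact line search and without bounds. Near non-isolated minima, the backtracking method can converge sublinearly even under the Polyak–Łojasiewicz inequality.

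These are worst-case results. The quartic depends on the accuracy, and its slow run starts from a specially chosen point. Our lower bounds concern constant $\delta$ with a line search. They do not cover fixed-radius steps or methods that adjust $\delta$ within an iteration, such as that of He et al. (2023).

## References

Banerjee, A., Adams, N., Simons, J., Shepard, R. (1985). Search for stationary points on surfaces. *J. Phys. Chem.* 89, 52–57.

Burguet, D. (2008). A proof of Yomdin–Gromov's algebraic lemma. *Israel J. Math.* 168, 291–316.

Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A. (2020). Lower bounds for finding stationary points I. *Math. Program.* 184, 71–120.

Cartis, C., Gould, N.I.M., Toint, Ph.L. (2010). On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization. *SIAM J. Optim.* 20, 2833–2852.

Coleman, T.F., Li, Y. (1996). An interior trust region approach for nonlinear minimization subject to bounds. *SIAM J. Optim.* 6, 418–445.

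Dai, Y.-H. (2013). A perfect example for the BFGS method. *Math. Program.* 138, 501–530.

*Deterministic query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle.* Preprint, arXiv:2612.44190.

Gratton, S., Sim, C.-K., Toint, Ph.L. (2024). Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $O(\epsilon^{-2})$. arXiv:2408.09124.

Gromov, M. (1987). Entropy, homology and semialgebraic geometry. *Astérisque* 145–146, 225–240.

He, C., et al. (2023). Homogeneous second-order descent framework: a fast alternative to Newton-type methods. arXiv:2306.17516.

Mascarenhas, W.F. (2004). The BFGS method with exact line searches fails for non-convex objective functions. *Math. Program.* 99, 49–61.

Nesterov, Yu., Polyak, B.T. (2006). Cubic regularization of Newton method and its global performance. *Math. Program.* 108, 177–205.

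Pei, Y., Lin, Y., Louzeiro, M.S., Zhu, D. (2026). A second-order algorithm based on affine scaling interior-point methods for nonlinear optimisation with bound constraints. arXiv:2603.05022.

Rebjock, Q., Boumal, N. (2024). Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096.

Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 495–515.

Yue, M.-C., Zhou, Z., So, A.M.-C. (2019). On the quadratic convergence of the cubic regularization method under a local error bound condition. *SIAM J. Optim.* 29, 904–932.

Zhang, C., et al. (2025). A homogeneous second-order descent method for nonconvex optimization. *Math. Oper. Res.* arXiv:2211.08212.
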